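\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\Rb}{R_{\Box}}
\newcommand{\Rd}{R_{\Diamond}}
\newcommand{\Rbb}{R_{\blacksquare}}
\newcommand{\Rbd}{R_{\blacklozenge}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Rough concepts via rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the correspondence theorem for rough concepts of Conradie et al., which characterizes twelve modal axioms by inclusions of relations on enriched formal contexts, i.e.~formal contexts carrying relations with Galois-stable rows and columns. The composition of two such relations is a union of rectangles, one for each concept, and each axiom says that all the rectangles of one composition lie inside another. One argument thus covers the twelve axioms and, more generally, the Scott--Lemmon axioms.
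\end{abstract}
\tableofcontents

\section{Introduction}
\label{sec:intro}
Rough Set Theory \cite{pawlak} approximates sets by means of an indiscernibility relation, while Formal Concept Analysis \cite{GW} builds a lattice of concepts from an incidence relation $I$ between objects and features. Conradie, Frittella, Manoorkar, Nazari, Palmigiano, Tzimoulis and Wijnberg \cite{RC} bring the two together in {\em enriched formal contexts} (cf.~Definition \ref{def:efc}), in which two further relations induce operators $\Box$ and $\Diamond$ on concepts. Their central result \cite[Proposition 4.3]{RC} matches twelve modal axioms with twelve first-order conditions on these relations. It thereby determines when $\Box$ and $\Diamond$ behave as lower and upper approximations.

The present paper gives a simpler proof of this result, for arbitrary enriched formal contexts (cf.~Theorem \ref{thm:main}). Each relation $R$ with Galois-stable rows and columns induces operators $\Box_R$ and $\Diamond_R$ on concepts. Writing $\val{c}$ and $\descr{c}$ for the extension and the intension of a concept $c$, we show that the composition used in \cite{RC} satisfies, for such relations,
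\[
R\comp T=\bigcup_{c}\ \val{\Box_R c}\times\descr{\Diamond_T c}.
\]
Moreover, the rectangle indexed by $c$ lies in a second composition $U\comp W$ exactly when $\Diamond_U\Box_R c\leq\Box_W\Diamond_T c$. Hence this inequality holds for every $c$ iff $R\comp T\subseteq U\comp W$, and the twelve items are twelve choices of $R,T,U,W$. Both facts are instances of one lemma, whose proof takes a few lines (cf.~Lemma \ref{lem:key}).

\paragraph{Earlier work.} In \cite{RC}, each item is obtained by a separate run of the algorithm ALBA \cite{CP}. A run approximates concepts by join- and meet-generators, eliminates the propositional variable by adjunction and Ackermann's lemma, and ends with a translation into relations. The ALBA-based method is made uniform, and extended to all Sahlqvist modal reduction principles, in \cite{MRP} (see also \cite{shift}). Hartonas \cite{hartonas} develops correspondence for lattice-based modal logic through a sorted translation and a Sahlqvist--van Benthem algorithm.

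The closest work on the relational side is the theory of {\em bonds} of Ganter and Wille \cite{GW}. The relations above are the bonds from a context to itself, and their composition is the product of bonds. Bonds correspond functorially to completely join-preserving maps between concept lattices (cf.~\cite{GW,mori,moshier} and \cite[Theorem 24]{tull}). One could also derive the twelve items from that representation theorem, after transposing each axiom into an inequality between right adjoints. Lemma \ref{lem:key} and Corollary \ref{cor:laws} belong to the elementary part of this theory, and we do not claim them as new; for a recent version of them, which also works with rectangles, see \cite[Section 4]{tsinadze}. We prove them from the definitions.

What we contribute is the reading of the axioms as inclusions of the rectangles displayed above. It makes the elimination algorithms, the generators, the representation theorem and the transposition of the axioms unnecessary. The proof never forms a join or a meet of concepts, and needs only their order.

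\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the definitions. Section \ref{ssec:rect} contains the argument just outlined, and Section \ref{ssec:lift} uses the same lemma to recover the lifting of Kripke frames of \cite{RC}. In Section \ref{sec:cas}, we read off the embedding of approximation spaces and the twelve correspondences. Section \ref{sec:concl} discusses the scope of the method.

\section{Preliminaries}
\label{sec:prelim}
We follow the notation of \cite{RC}, and cite its results by their numbers in the arXiv version. For a relation $R\subseteq D\times E$ and subsets $B\subseteq D$ and $Y\subseteq E$, let
\[
R^{(0)}[Y]:=\{d\in D\mid \{d\}\times Y\subseteq R\},\qquad
R^{(1)}[B]:=\{e\in E\mid B\times\{e\}\subseteq R\},
\]
so that
\begin{equation}\label{eq:rect}
B\subseteq R^{(0)}[Y]\quad\text{iff}\quad B\times Y\subseteq R\quad\text{iff}\quad Y\subseteq R^{(1)}[B].
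\end{equation}
We omit the braces of singleton arguments. The sets $R^{(0)}[e]$ are the {\em columns} of $R$, and the sets $R^{(1)}[d]$ are its {\em rows}.

\subsection{Formal contexts}
A {\em formal context} is a triple $\mathbb{P}=(A,X,I)$ with $I\subseteq A\times X$. For $B\subseteq A$ and $Y\subseteq X$, put $B^\uparrow:=I^{(1)}[B]$ and $Y^\downarrow:=I^{(0)}[Y]$. The sets of the form $B^\uparrow$ or $Y^\downarrow$ are {\em Galois-stable}; equivalently, they are the fixed points of $(\cdot)^{\downarrow\uparrow}$ and of $(\cdot)^{\uparrow\downarrow}$. A {\em concept} is a pair $c=(\val{c},\descr{c})$ such that $\val{c}^\uparrow=\descr{c}$ and $\descr{c}^\downarrow=\val{c}$. The concepts form the {\em concept lattice} $\mathbb{P}^+$, ordered by
\begin{equation}\label{eq:order}
c\leq d\quad\text{iff}\quad\val{c}\subseteq\val{d}\quad\text{iff}\quad\descr{d}\subseteq\descr{c}.
\end{equation}
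Besides \eqref{eq:order}, we use two textbook facts \cite[Chapter 1]{GW}. Galois-stable sets are closed under arbitrary intersections, and each Galois-stable subset of $A$ (resp.~$X$) is the extension (resp.~intension) of exactly one concept.

A relation between $A$ and $X$, in either direction, is {\em $I$-compatible} if its rows and columns are Galois-stable. In that case so is every set $R^{(0)}[\cdot]$ or $R^{(1)}[\cdot]$, being an intersection of columns or of rows. The {\em composition} of two relations of the same type is defined by (cf.~\cite[Definition 3.10]{RC})
\begin{align}
a\,(R\comp T)\,x\quad&\text{iff}\quad a\in R^{(0)}[(T^{(0)}[x])^\uparrow] &&\text{for } R,T\subseteq A\times X,\label{eq:compAX}\\
x\,(R\comp T)\,a\quad&\text{iff}\quad x\in R^{(0)}[(T^{(0)}[a])^\downarrow] &&\text{for } R,T\subseteq X\times A.\label{eq:compXA}
\end{align}

\subsection{Enriched formal contexts and their modal logic}
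\begin{definition}\label{def:efc}
(cf.~\cite[Definition 2.5]{RC}) An {\em enriched formal context} $\mathbb{F}=(\mathbb{P},\Rb,\Rd)$ consists of a formal context and $I$-compatible relations $\Rb\subseteq A\times X$ and $\Rd\subseteq X\times A$. We write $\Rbb:=\Rd^{-1}$ and $\Rbd:=\Rb^{-1}$. The {\em complex algebra} $\mathbb{F}^+$ is $\mathbb{P}^+$ with the operations $\Box$ and $\Diamond$ determined by
\[
\val{\Box c}=\Rb^{(0)}[\descr{c}],\qquad \descr{\Diamond c}=\Rd^{(0)}[\val{c}]=\Rbb^{(1)}[\val{c}].
\]
\end{definition}
Formulas are built from variables with $\top,\bot,\wedge,\vee,\Box,\Diamond$, and are evaluated in $\mathbb{F}^+$. We write $\mathbb{F}\models\phi\vdash\psi$ if the value of $\phi$ is below that of $\psi$ under every assignment of concepts to the variables. Since a variable can denote any concept, a scheme such as $\Box\phi\vdash\phi$ is valid iff its instance $\Box p\vdash p$ is.

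\section{Composing and lifting relations}
\label{sec:comp}

\subsection{Compositions as unions of rectangles}
\label{ssec:rect}
Throughout this subsection, $\mathbb{P}=(A,X,I)$ is any formal context, and $R,T,U,W\subseteq A\times X$ are $I$-compatible. For {\em arbitrary} subsets $B\subseteq A$ and $Y\subseteq X$, define concepts $\Diamond_R B$ and $\Box_R Y$ by
\[
\descr{\Diamond_R B}:=R^{(1)}[B],\qquad \val{\Box_R Y}:=R^{(0)}[Y].
\]
For a concept $c$, put $\Diamond_R c:=\Diamond_R\val{c}$ and $\Box_R c:=\Box_R\descr{c}$. The operations of Definition \ref{def:efc} are then $\Box=\Box_{\Rb}$ and $\Diamond=\Diamond_{\Rbb}$.

\begin{lemma}\label{lem:key}
For all $B\subseteq A$ and $Y\subseteq X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $B\times Y\subseteq R\comp T$;
\item[(ii)] $B\times\descr{\Box_T Y}\subseteq R$;
\item[(iii)] $\Diamond_R B\leq\Box_T Y$;
\item[(iv)] $\val{\Diamond_R B}\times Y\subseteq T$.
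\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:rect} and \eqref{eq:order}, (ii) is (iii) stated for intensions, and (iv) is (iii) stated for extensions. By \eqref{eq:compAX}, (i) says that (ii) holds with $\{x\}$ in place of $Y$ for each $x\in Y$. Equivalently, (iv) holds with $\{x\}$ in place of $Y$ for each $x\in Y$, and this is (iv).
\end{proof}

\begin{theorem}\label{thm:four}
For all $I$-compatible relations $R,T,U,W\subseteq A\times X$:
\begin{enumerate}
\item $R\comp T=\bigcup_{c\in\mathbb{P}^+}\val{\Box_R c}\times\descr{\Diamond_T c}$;
\item $R\comp T\subseteq U\comp W$ \ iff \ $\Diamond_U\Box_R c\leq\Box_W\Diamond_T c$ for every $c\in\mathbb{P}^+$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. For $a\in A$ and $x\in X$,
\begin{center}
\begin{tabular}{rcll}
$a\,(R\comp T)\,x$ & iff & $\Diamond_R a\leq\Box_T x$ & Lemma \ref{lem:key}\\
& iff & $\Diamond_R a\leq c\leq\Box_T x$ for some $c$ & \\
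& iff & $a\in\val{\Box_R c}$ and $x\in\descr{\Diamond_T c}$ for some $c$. & \eqref{eq:rect}, \eqref{eq:order}
\end{tabular}
\end{center}
2. By Lemma \ref{lem:key} for $U$ and $W$, the rectangle $\val{\Box_R c}\times\descr{\Diamond_T c}$ is included in $U\comp W$ iff $\Diamond_U\Box_R c\leq\Box_W\Diamond_T c$. Now apply item 1.
\end{proof}

To instantiate the theorem, we record how compositions, the relation $I$ and converses behave.

\begin{corollary}\label{cor:laws}
For all $I$-compatible $R,T\subseteq A\times X$ and every concept $c$:
\begin{enumerate}
\item $R\comp T$ is $I$-compatible, $\Box_{R\comp T}\,c=\Box_R\Box_T c$ and $\Diamond_{R\comp T}\,c=\Diamond_T\Diamond_R c$;
\item $I$ is $I$-compatible, $\Box_I c=c=\Diamond_I c$ and $I\comp R=R=R\comp I$;
\item $(R\comp T)^{-1}=T^{-1}\comp R^{-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The equivalence of (i), (ii) and (iv) in Lemma \ref{lem:key} gives
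\[
(R\comp T)^{(0)}[Y]=R^{(0)}[\descr{\Box_T Y}],\qquad
(R\comp T)^{(1)}[B]=T^{(1)}[\val{\Diamond_R B}].
\]
The right-hand sides are Galois-stable, and taking $Y=\descr{c}$ and $B=\val{c}$ completes item 1. The first two claims of item 2 hold by definition, and the displayed identities give $(I\comp R)^{(0)}[x]=\val{\Box_R x}=R^{(0)}[x]$ and $(R\comp I)^{(1)}[a]=\descr{\Diamond_R a}=R^{(1)}[a]$. Finally, by the second identity, $a\,(R\comp T)\,x$ iff $x\in T^{(1)}[(R^{(1)}[a])^\downarrow]$, which is definition \eqref{eq:compXA} of $x\,(T^{-1}\comp R^{-1})\,a$.
\end{proof}

\begin{remark}
The concepts $c$ with $\Diamond_R a\leq c\leq\Box_T x$ are the values of $p$ that witness the pair $(a,x)$. The lower end of this interval plays the role of the minimal valuation in classical Sahlqvist theory (cf.~\cite[Chapter 3]{BRV}). Here, eliminating $p$ amounts to noting that an interval is nonempty iff its ends are in order.
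\end{remark}

\subsection{Lifting Kripke frames}
\label{ssec:lift}
This subsection is not needed for Theorem \ref{thm:main}. Let $\mathbb{X}=(S,Q)$ be a Kripke frame, i.e.~$Q\subseteq S\times S$. Its complex algebra $\mathbb{X}^+$ is $\mathcal{P}(S)$ with the operations
\[
[Q]Z:=\{s\mid \forall z\,(sQz\Rightarrow z\in Z)\},\qquad
\langle Q\rangle Z:=\{s\mid \exists z\,(sQz\ \&\ z\in Z)\}.
\]
We write $\Delta$ for the identity on $S$, $(\cdot)^c$ for complementation, and $Q_1\circ Q_2$ for the set of pairs $(u,w)$ such that $uQ_1v$ and $vQ_2w$ for some $v$. As in \cite[Section 3.3]{RC}, the structure $\mathbb{F}_{\mathbb{X}}$ has two copies of $S$ as its objects and its features, and
\[
I:=\Delta^c,\qquad \Rb:=Q^c,\qquad \Rd:=Q^c,\qquad\text{whence}\quad \Rbb=(Q^{-1})^c.
\]

\begin{proposition}\label{prop:lift}
For any Kripke frame $\mathbb{X}=(S,Q)$, the structure $\mathbb{F}_{\mathbb{X}}$ is an enriched formal context, and $\mathbb{F}_{\mathbb{X}}^+\cong\mathbb{X}^+$. Moreover, $Q_1^c\comp Q_2^c=(Q_1\circ Q_2)^c$ for all $Q_1,Q_2\subseteq S\times S$, regarded as relations from objects to features.
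\end{proposition}
\begin{proof}
Both $(\cdot)^\uparrow$ and $(\cdot)^\downarrow$ are complementation. So all sets are Galois-stable, all relations are $I$-compatible, and $Z\mapsto(Z,Z^c)$ is an order isomorphism from $\mathcal{P}(S)$ onto the concept lattice. It respects the operators, because
\[
\val{\Box(Z,Z^c)}=(Q^c)^{(0)}[Z^c]=[Q]Z,\qquad
\descr{\Diamond(Z,Z^c)}=(Q^c)^{(0)}[Z]=(\langle Q\rangle Z)^c.
\]
The extensions of $\Diamond_{Q_1^c}a$ and $\Box_{Q_2^c}x$ are $\{s\mid aQ_1s\}$ and $\{s\mid sQ_2x\}^c$. By Lemma \ref{lem:key}, $a\,(Q_1^c\comp Q_2^c)\,x$ iff the first is included in the second, i.e.~iff $(a,x)\notin Q_1\circ Q_2$.
\end{proof}

\section{Conceptual (co-)approximation spaces}
\label{sec:cas}
An {\em approximation space} is a Kripke frame whose relation is an equivalence. Its counterpart for concepts is the following.

\begin{definition}\label{def:cas}
(cf.~\cite[Definition 4.1]{RC}) An enriched formal context is a {\em conceptual approximation space} if $\Rb\comp\Rbb\subseteq I$. It is {\em reflexive} if $\Rb,\Rbb\subseteq I$, {\em symmetric} if $\Rb=\Rbb$, and {\em transitive} if $\Rb\subseteq\Rb\comp\Rb$ and $\Rd\subseteq\Rd\comp\Rd$.
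\end{definition}

\begin{proposition}\label{prop:embed}
{\rm(cf.~\cite[Proposition 4.2]{RC})} For every approximation space $\mathbb{X}$, the conceptual approximation space conditions, reflexivity, symmetry and transitivity all hold in $\mathbb{F}_{\mathbb{X}}$, and $\mathbb{F}_{\mathbb{X}}^+\cong\mathbb{X}^+$.
\end{proposition}
\begin{proof}
Let $\mathbb{X}=(S,Q)$. Since $Q=Q^{-1}=Q\circ Q\supseteq\Delta$, Proposition \ref{prop:lift} gives the isomorphism and $\Rb=\Rbb=\Rb\comp\Rb=Q^c\subseteq I$. Taking converses (cf.~Corollary \ref{cor:laws}.3) yields $\Rd=\Rd\comp\Rd$.
\end{proof}

We now come to the main theorem, which is \cite[Proposition 4.3]{RC} with its original numbering of items.

\begin{theorem}\label{thm:main}
In every enriched formal context $\mathbb{F}=(\mathbb{P},\Rb,\Rd)$, each of the following axioms is valid iff the condition next to it holds.
\begin{center}
\renewcommand{\arraystretch}{1.15}
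\begin{tabular}{rll@{\qquad}rll}
1. & $\Box\phi\vdash\Diamond\phi$ & $\Rb\comp\Rbb\subseteq I$ &
7. & $\Diamond\Box\phi\vdash\phi$ & $\Rbd\subseteq\Rd$\\
2. & $\Box\phi\vdash\phi$ & $\Rb\subseteq I$ &
8. & $\phi\vdash\Box\phi$ & $I\subseteq\Rb$\\
3. & $\phi\vdash\Diamond\phi$ & $\Rbb\subseteq I$ &
9. & $\Diamond\phi\vdash\phi$ & $I\subseteq\Rbb$\\
4. & $\Box\phi\vdash\Box\Box\phi$ & $\Rb\subseteq\Rb\comp\Rb$ &
10. & $\Box\Box\phi\vdash\Box\phi$ & $\Rb\comp\Rb\subseteq\Rb$\\
5. & $\Diamond\Diamond\phi\vdash\Diamond\phi$ & $\Rd\subseteq\Rd\comp\Rd$ &
11. & $\Diamond\phi\vdash\Diamond\Diamond\phi$ & $\Rd\comp\Rd\subseteq\Rd$\\
6. & $\phi\vdash\Box\Diamond\phi$ & $\Rd\subseteq\Rbd$ &
12. & $\Diamond\phi\vdash\Box\phi$ & $I\subseteq\Rbb\comp\Rb$
\end{tabular}
\end{center}
More generally, let $R^0:=I$ and $R^{j+1}:=R\comp R^j$. Then for all $k,l,m,n\geq 0$,
\begin{equation}\label{eq:SL}
\mathbb{F}\models\Diamond^k\Box^l\phi\vdash\Box^m\Diamond^n\phi
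\quad\text{iff}\quad
\Rb^{\,l}\comp\Rbb^{\,n}\subseteq\Rbb^{\,k}\comp\Rb^{\,m}.
\end{equation}
\end{theorem}
\begin{proof}
By Corollary \ref{cor:laws} and induction on $j$, the relations $\Rb^{\,j}$ and $\Rbb^{\,j}$ are $I$-compatible, the box of the first is $\Box^j$, and the diamond of the second is $\Diamond^j$. Hence \eqref{eq:SL} is Theorem \ref{thm:four}.2 for $(R,T,U,W)=(\Rb^{\,l},\Rbb^{\,n},\Rbb^{\,k},\Rb^{\,m})$. The twelve items are the following instances.
\begin{center}
\begin{tabular}{c|cccccccccccc}
item & 1&2&3&4&5&6&7&8&9&10&11&12\\
\hline
$k$ & 0&0&0&0&2&0&1&0&1&0&1&1\\
$l$ & 1&1&0&1&0&0&1&0&0&2&0&0\\
$m$ & 0&0&0&2&0&1&0&1&0&1&0&1\\
$n$ & 1&0&1&0&1&1&0&0&0&0&2&0
\end{tabular}
\end{center}
In each case we delete the factors $I$ by Corollary \ref{cor:laws}.2. In items 5, 6, 7 and 11 we also take converses, using Corollary \ref{cor:laws}.3.
\end{proof}

Thus item 1 axiomatizes conceptual approximation spaces, and items 2--7 axiomatize the three properties of Definition \ref{def:cas}. The axioms in \eqref{eq:SL} are those of Lemmon and Scott \cite{LS}. They fall within the class treated in \cite{MRP}, so here too our contribution is the proof.

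\begin{remark}
Item 12 is the axiom intended for {\em conceptual co-approximation spaces}. The order of the factors in it matters: \cite[Definition 4.5]{RC} prints the defining condition of these spaces as $I\subseteq\Rb\comp\Rbb$, which is not equivalent to $I\subseteq\Rbb\comp\Rb$. Indeed, by Proposition \ref{prop:lift}, on $\mathbb{F}_{\mathbb{X}}$ the former means $Q\circ Q^{-1}\subseteq\Delta$ and the latter means $Q^{-1}\circ Q\subseteq\Delta$. For $S=\{0,1\}$ and $Q=\{(0,0),(1,0)\}$, only the latter holds. The two conditions coincide on symmetric contexts, and \cite[Proposition 4.3]{RC} is correct as stated.
\end{remark}

\section{Conclusions and further directions}
\label{sec:concl}
\paragraph{One lemma, used twice.} The correspondence theorem for rough concepts rests on Lemma \ref{lem:key}. Applied to singletons, the lemma decomposes a composition into rectangles. Applied to those rectangles, it turns an inclusion of relations into a modal axiom. The propositional variable of the axiom is the index of the rectangle, which explains why the first-order conditions come out as inclusions of compositions.

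\paragraph{Scope of the method.} Theorem \ref{thm:four} allows four unrelated $I$-compatible relations, so it applies equally to contexts with several boxes and diamonds, e.g.~one pair for each agent. It concerns two-valued contexts and inequalities of the shape $\Diamond_U\Box_R p\leq\Box_W\Diamond_T p$. We have not treated the other Sahlqvist modal reduction principles or the many-valued contexts of \cite{MRP}, and it would be interesting to know how much of that theory has a proof of the same kind.

\begin{thebibliography}{99}
\bibitem{BRV} P.~Blackburn, M.~de Rijke, and Y.~Venema. {\em Modal Logic}. Cambridge University Press, 2001.

\bibitem{MRP} W.~Conradie, A.~De Domenico, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, D.~Pinto Prieto, and A.~Tzimoulis. Modal reduction principles across relational semantics. arXiv:2202.00899, 2022.

\bibitem{RC} W.~Conradie, S.~Frittella, K.~Manoorkar, S.~Nazari, A.~Palmigiano, A.~Tzimoulis, and N.~M.~Wijnberg. Rough concepts. arXiv:1907.00359, 2019.

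\bibitem{shift} W.~Conradie, K.~Manoorkar, A.~Palmigiano, and M.~Panettiere. Modal reduction principles: a parametric shift to graphs. arXiv:2403.14026, 2024.

\bibitem{CP} W.~Conradie and A.~Palmigiano. Algorithmic correspondence and canonicity for non-distributive logics. {\em Annals of Pure and Applied Logic}, 170:923--974, 2019.

\bibitem{GW} B.~Ganter and R.~Wille. {\em Formal Concept Analysis: Mathematical Foundations}. Springer, 1999.

\bibitem{hartonas} C.~Hartonas. Distribution-free modal logics: Sahlqvist--van Benthem correspondence. arXiv:2503.12523, 2025.

\bibitem{LS} E.~J.~Lemmon, in collaboration with D.~Scott. {\em An Introduction to Modal Logic}. Blackwell, 1977.

\bibitem{mori} H.~Mori. Chu correspondences. {\em Hokkaido Mathematical Journal}, 37:147--214, 2008.

\bibitem{moshier} M.~A.~Moshier. A relational category of formal contexts. Preprint, 2016.

\bibitem{pawlak} Z.~Pawlak. Rough sets. {\em International Journal of Computer and Information Sciences}, 11:341--356, 1982.

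\bibitem{tsinadze} L.~Tsinadze. Lattice-theoretic bonds: functional normalization and image factorization. arXiv:2612.45282.

\bibitem{tull} S.~Tull. Monoidal categories for formal concept analysis. arXiv:2012.08268, 2020.
\end{thebibliography}
\end{document}
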